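# Ecological dynamics with fast resources: memory and the limits of the duality with quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uninvadable steady states of MacArthur's consumer resource model solve a quadratic program (QP), and its fast-resource limit is commonly identified with a Lotka–Volterra flow that solves the Lagrangian dual. Here we ask how far this duality extends from steady states to trajectories. We derive the exact fast-resource limit on finite time intervals and find that it remembers past depletion. For non-negative consumer preferences, it equals the dual flow if and only if no overexploited resource is later released. With two species, two resources and bounded parameters, we construct ecosystems that oscillate at fixed amplitude any prescribed number of times, however fast the resources are. Others leave the QP optimum by a fixed amount at arbitrarily late times. Finally, on a finite time interval, the species dynamics at any resource speed can be approximated by a model with arbitrarily fast resources. This requires more resources, larger coefficients, and helper species that are rare after an arbitrarily short initial period.

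---

Eliminating fast resources is the classical route from consumer resource models to the Lotka–Volterra equations [1, 2]. Since a resource abundance cannot be negative, the elimination is usually written with a positive part [3–6]. Mehta, Cui, Wang and Marsland [7] gave this procedure a meaning in optimization. They showed that MacArthur's consumer resource model (MCRM) is dual to quadratic programming (QP), and that the equations with the positive part describe the Lagrangian dual of the same program. They also identified these equations with the fast-resource limit of the MCRM. Their results on steady states are not in question here. Our subject is whether the correspondence also holds along trajectories.

There is a known reason for caution. A fast population that has been driven to low abundance recovers only after a delay [8, 9]. Hsu and Ruan [10] developed a multidimensional theory of this entry–exit effect, for orbits on which the fast variables switch one at a time at nondegenerate points. Reynolds and Brassil [11] studied when a one-species model captures a consumer–resource pair, and Mirrahimi, Perthame and Wakano [4] recovered direct competition under a scaling that prevents exhaustion. These works do not say how much of the optimization picture survives once resources can be exhausted.

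Here we first derive the fast-resource limit of the MCRM for any number of species and resources, with no nondegeneracy assumption. We then give two lower bounds with two species and two resources, which hold at the resource speed of [7] and at every higher speed. Last, we show that the discrepancy is as large as it could be in the following sense: if rare helper species are allowed, fast resources can approximate every finite stretch of species dynamics that slow resources can produce. All proofs are in the appendices.

## Ecological dynamics and the Lagrangian dual

Consider the QP

$$
\text{minimize } \tfrac12\|R-K\|^2\quad\text{subject to}\quad \sum_\alpha c_{i\alpha}R_\alpha\le m_i,\qquad R_\alpha\ge0, \tag{1}
$$

with $i=1,\dots,S$ and $\alpha=1,\dots,M$. The associated MCRM, with resource time scale $\varepsilon$, is

$$
\frac{d\lambda_i}{dt}=\lambda_i\Big(\sum_\alpha c_{i\alpha}R_\alpha-m_i\Big),\qquad
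\varepsilon\frac{dR_\alpha}{dt}=R_\alpha\big(h_\alpha(\lambda)-R_\alpha\big), \tag{2}
$$

where $h_\alpha(\lambda)=K_\alpha-\sum_jc_{j\alpha}\lambda_j$. The model of [7] has $\varepsilon=1$. Throughout, initial abundances are positive and independent of $\varepsilon$. We call a resource *overexploited* when $h_\alpha<0$.

Replacing $R_\alpha$ by $[h_\alpha]_+=\max(0,h_\alpha)$ gives

$$
\frac{d\lambda_i}{dt}=\lambda_i\Big(\sum_\alpha c_{i\alpha}[h_\alpha]_+-m_i\Big)=-\lambda_i\frac{\partial\Phi}{\partial\lambda_i},\qquad
\Phi=\tfrac12\sum_\alpha[h_\alpha]_+^2+\sum_im_i\lambda_i . \tag{3}
$$

These are the generalized Lotka–Volterra equations of [7], whose coefficients are sums over the resources with $h_\alpha>0$. The Lagrangian dual function of (1) is $\frac12\|K\|^2-\Phi$, so we call (3) the *dual flow*.

If (1) is feasible, it has an optimum $R^*$ and Karush–Kuhn–Tucker (KKT) multipliers $\lambda^*$. The multipliers minimize $\Phi$ over $\lambda\ge0$, and $R^*=[h(\lambda^*)]_+$. Define

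$$
D(\lambda)=\sum_i\Big(\lambda_i-\lambda_i^*-\lambda_i^*\log\frac{\lambda_i}{\lambda_i^*}\Big),\qquad D_0=D(\lambda(0)),
$$

where the logarithmic term is omitted if $\lambda_i^*=0$. The standard estimate for gradient flows of this type [12] has two consequences that will serve as benchmarks.

**Proposition 1.** *If (1) is feasible, the dual flow satisfies, for every $t>0$,*

$$
\big\|[h(\lambda(t))]_+-R^*\big\|^2\le\frac{2D_0}{t},\qquad
\int_t^{2t}\Big\|\frac{d\sqrt\lambda}{ds}\Big\|\,ds\le\tfrac12\sqrt{D_0\log2}, \tag{4}
$$

*where the square root of $\lambda$ is taken componentwise.*

The first bound is a convergence rate. The second limits how far the community can move while time doubles. Both depend on the problem only through $D_0$.

For the full MCRM one has instead the classical Lyapunov function [13]

$$
V=D(\lambda)+\varepsilon\sum_\alpha\Big(R_\alpha-R_\alpha^*-R_\alpha^*\log\frac{R_\alpha}{R_\alpha^*}\Big),\qquad \frac{dV}{dt}\le-\|R-R^*\|^2. \tag{5}
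$$

Thus the *time average* of $\|R-R^*\|^2$ over $[0,t]$ is at most $V(0)/t$. If (3) were the fast-resource limit, one would expect this to improve to (4) as $\varepsilon\to0$.

## The fast-resource limit

The natural variables are the cumulative resource abundances $u_\alpha=\int_0^tR_\alpha\,ds$. The dual flow assigns them the values $\int_0^t[h_\alpha]_+ds$. The correct value is a running maximum.

**Theorem 1.** *For any real $c,K,m$, the equations*

$$
\lambda_i(t)=\lambda_i(0)\,e^{\sum_\alpha c_{i\alpha}u_\alpha(t)-m_it},\qquad
u_\alpha(t)=\max_{0\le s\le t}H_\alpha(s),\qquad
H_\alpha(s)=\int_0^sh_\alpha(\lambda(s'))\,ds' \tag{6}
$$

*have a unique continuous solution on $[0,\infty)$. For $\varepsilon\le\frac12$, the species abundances and cumulative resource abundances of (2) differ from it on $[0,T]$ by at most $C\varepsilon\log(1/\varepsilon)$. The constant $C$ depends only on $T$, the parameters, $R(0)$ and an upper bound on $\lambda(0)$.*

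The running maximum is Skorokhod's reflection map [14]. Related reflected limits arise for mirror flows with small initial conditions [15]. Each resource carries a *deficit* $Y_\alpha=u_\alpha-H_\alpha\ge0$, which is the limit of $-\varepsilon\log R_\alpha$. For almost every $t$,

$$
\frac{du_\alpha}{dt}=\begin{cases}h_\alpha\ \ (\text{and } h_\alpha\ge0),&Y_\alpha=0,\\ 0,&Y_\alpha>0.\end{cases} \tag{7}
$$

An overexploited resource accumulates a deficit, and it stays absent until the deficit has been repaid. Speeding up the resource does not help, because its logarithm falls faster by the same factor as it rises.

Say that resource $\alpha$ is *released* in $[0,T]$ if $h_\alpha(\lambda(s))<0<h_\alpha(\lambda(t))$ for some $s<t\le T$.

**Corollary 1.** *Suppose all $c_{i\alpha}\ge0$. The species abundances in (6) agree with the dual flow on $[0,T]$ if and only if no resource is released in $[0,T]$ along the dual flow.*

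Failure is therefore not exceptional. Take any feasible problem with $c\ge0$ in which some consumed resource has $R^*_\alpha>0$. The initial conditions with $h_\alpha(\lambda(0))<0$ form a nonempty open set. By (4), the resource is eventually released from each of them.

## Lower bounds for two species and two resources

We now show that neither bound in (4) has an analogue for the MCRM at any $\varepsilon\le1$. In both examples, all parameters lie in $[0,3]$ and the multipliers are unique. We take

$$
\lambda^*=(1,1),\qquad\lambda(0)=(1.9,\,0.1),\qquad R(0)=R^*,\qquad p_0=\log\frac{\lambda_1(0)}{\lambda_2(0)}=\log19 .
$$

In particular, $V(0)=D_0=-\log0.19$ for every $\varepsilon$.

The first example has two nearly interchangeable resources:

$$
c=\begin{pmatrix}1+\theta&1-\theta\\1-\theta&1+\theta\end{pmatrix},\qquad K_1=K_2=2+\theta^2,\qquad m_1=m_2=2\theta^2. \tag{8}
$$

Here $R^*=(\theta^2,\theta^2)$. Let $P(\tau)$ be the triangle wave that starts at $p_0$ and moves between $\pm p_0$ with slopes $\mp4$. Its period is $p_0$.

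**Theorem 2.** *For the model (8), as $\theta\to0$,*

$$
\lambda_1(\tau/\theta^3)\to1+\tanh\frac{P(\tau)}2,\qquad \lambda_2(\tau/\theta^3)\to1-\tanh\frac{P(\tau)}2,
$$

*uniformly for $\tau$ in bounded intervals and uniformly in $\varepsilon\in(0,1]$.*

Given any $N$, a single small $\theta$ therefore makes $\lambda_1$ complete $N$ cycles between $1.8$ and $0.2$ within one window $[t,2t]$. This holds for all $\varepsilon\le1$, and also in the limit (6).

The dual flow cannot make even one such passage within a window $[t,2t]$. A passage changes $\sqrt{\lambda_1}$ by more than $0.89$, while (4) allows less than $0.54$. In fact the dual flow keeps $\lambda_1>\lambda_2$ forever, since it leaves the diagonal invariant.

The mechanism is that the two resources exclude each other through their shared consumers. The resource that is present favors one species. This eventually releases the other resource, which returns only after the species have overshot. Antiphase oscillations at finite resource speed [16] and long transients caused by functional redundancy [17] are both known. Theorem 2 shows that the oscillations persist uniformly in the speed, in a regime where the accepted reduction is a gradient flow.

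The second example has a fixed, nonsingular consumer matrix:

$$
c=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad K=(3,\,1+\delta),\qquad m=(1+\delta,\,1),\qquad R^*=(1,\delta). \tag{9}
$$

**Theorem 3.** *There are absolute constants $b,\delta_0>0$ such that, for all $\delta\in(0,\delta_0)$ and all $\varepsilon\in(0,1]$, the model (9) has $R_2(t)\ge b$ at some time $t\ge1/\delta$.*

So no function of $t$ tending to zero bounds $\|R(t)-R^*\|$ over this family, and the time average in the bound following (5) cannot be dropped. The example is in the spirit of Cai et al. [18], who showed that long memory prevents uniform convergence rates for learning in $2\times2$ zero-sum games. Here the objective is strongly convex, the error is in the strongly convex variable, and that variable may be updated arbitrarily quickly.

## Fast resources can imitate slow ones

One might still hope that fast resources restrict the species to some simpler class of motions. Once rare species are admitted, this is false on every finite time interval.

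**Theorem 4.** *Fix an MCRM with $S$ species, $M$ resources, any resource time scale $\varepsilon_0>0$, and initial resource abundances $R(0)$. Fix $T>0$ and a compact set $\Lambda$ of positive initial species abundances. There is a constant $A$ with the following property.*

*For every $\eta>0$ there is a second MCRM containing the $S$ original species, $3M$ helper species and finitely many resources. Its helpers and resources have fixed positive initial abundances. For all sufficiently small $\varepsilon$ and all $\lambda(0)\in\Lambda$:*

1. *the original species stay within $\eta$ of their trajectories in the first model on $[0,T]$;*
2. *the total abundance of the helpers is at most $A$ on $[0,T]$, and at most $\eta$ on $[\eta,T]$.*

*If the first model has $c\ge0$ and positive $K$ and $m$, so does the second.*

The number of resources and the size of the coefficients grow as $\eta\to0$. The second model does not depend on $\lambda(0)\in\Lambda$, so it imitates the dynamical law and not merely one trajectory.

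The construction replaces each slow resource by a *ladder* of fast ones. Each rung stands for one possible abundance of the slow resource, and each ladder has three helpers.

- A *buffer* holds the total abundance on the ladder nearly constant on average.
- A short-lived *pioneer* gives the rungs their initial deficits.
- A *follower* reproduces the self-limitation of the slow resource.

The deficits then select, at each moment, a rung close to the abundance that the slow resource would have had.

## Discussion

The duality between QP and the MCRM holds for steady states, and (5) extends it to time averages. For non-negative preferences, the fast-resource limit follows the Lagrangian dual flow exactly until the first release of an overexploited resource. Beyond that point, the deficits are genuine dynamical variables. They destroy both guarantees in (4) with only two species and two resources, and with rare helpers they can approximately reproduce the dynamics of slow resources.

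The memory is stored in abundances of order $e^{-Y_\alpha/\varepsilon}$. We have treated only the deterministic model (2). Immigration and demographic noise act at these small abundances, and a derivation of (3) that is valid after a release would need some such additional ingredient. It also remains open how large the discrepancy is in the high-dimensional random ensemble of [7].

## Appendix A: Derivation of the Lyapunov bounds

We first prove Proposition 1. Write $\Phi^*=\Phi(\lambda^*)$. Along (3), convexity of $\Phi$ gives

$$
\frac{dD}{dt}=-(\lambda-\lambda^*)\cdot\nabla\Phi\le-(\Phi-\Phi^*),\qquad
\frac{d\Phi}{dt}=-4\Big\|\frac{d\sqrt\lambda}{dt}\Big\|^2 .
$$

Hence $\lambda$ stays bounded and $\int_0^t(\Phi-\Phi^*)ds\le D_0$. Integrating by parts,

$$
t\,\big(\Phi(\lambda(t))-\Phi^*\big)+4\int_0^ts\,\Big\|\frac{d\sqrt\lambda}{ds}\Big\|^2ds\le D_0 .
$$

The second bound in (4) follows by the Cauchy–Schwarz inequality on $[t,2t]$.

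For the first bound, use the scalar inequality

$$
\tfrac12[x]_+^2-\tfrac12[y]_+^2-[y]_+(x-y)\ge\tfrac12\big([x]_+-[y]_+\big)^2
$$

and the optimality condition $\nabla\Phi(\lambda^*)\cdot(\lambda-\lambda^*)\ge0$. Together they give $\Phi-\Phi^*\ge\frac12\|[h]_+-R^*\|^2$.

For (5), differentiate $V$ along (2). The cross terms cancel, leaving

$$
\frac{dV}{dt}=-\|R-R^*\|^2+(\lambda-\lambda^*)\cdot(cR^*-m)+(R-R^*)\cdot\big(h(\lambda^*)-R^*\big).
$$

The last two terms are non-positive by the KKT conditions.

## Appendix B: Derivation of the fast-resource limit

The quantity $E=\sum_i\lambda_i+\varepsilon\sum_\alpha R_\alpha$ satisfies

$$
\frac{dE}{dt}=K\cdot R-\|R\|^2-m\cdot\lambda\le\tfrac14\|K\|^2+\max_i|m_i|\,E .
$$

So solutions of (2) exist for all time. On $[0,T]$, the $\lambda_i$ are bounded and $|h_\alpha|\le L$ for some $L>0$, uniformly in $\varepsilon\le1$.

Fix a resource and drop its index. With $u=\int_0^tR$ and $H=\int_0^th$, the resource equation integrates to

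$$
R(t)=R(0)\,e^{(H-u)/\varepsilon},\qquad
u(t)=\varepsilon\log\Big(1+\frac{R(0)}{\varepsilon}\int_0^te^{H(s)/\varepsilon}ds\Big). \tag{B1}
$$

The second formula follows by differentiating $e^{u/\varepsilon}$. Let $\bar H=\max_{[0,t]}H\ge0$, attained at $s_*$. Then

$$
\frac{e^{\bar H/\varepsilon}-1}{L}=\frac1{L\varepsilon}\int_0^{s_*}h\,e^{H/\varepsilon}ds\le\frac1\varepsilon\int_0^te^{H/\varepsilon}ds\le\frac T\varepsilon\,e^{\bar H/\varepsilon}.
$$

Substituting into (B1),

$$
\varepsilon\log\min\big(1,R(0)/L\big)\le u(t)-\bar H\le\varepsilon\log\big(1+R(0)T/\varepsilon\big). \tag{B2}
$$

Given a continuous vector function $u$, define $\lambda$ and $H$ by (6), and let $\Gamma[u]$ be the running maximum of $H$. If the abundances associated with $u$ and $\tilde u$ obey a common bound on $[0,T]$, then

$$
\|\Gamma[u](t)-\Gamma[\tilde u](t)\|\le C\int_0^t\|u-\tilde u\|\,ds .
$$

By (B2), the solutions of (2) satisfy $u^\varepsilon=\Gamma[u^\varepsilon]+O(\varepsilon\log(1/\varepsilon))$. Gronwall's inequality shows that they are uniformly Cauchy as $\varepsilon\to0$, with the stated error. Their limit solves $u=\Gamma[u]$, and the same inequality gives uniqueness. This proves Theorem 1.

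For (7), note that $u_\alpha$ is non-decreasing and locally Lipschitz. It is locally constant where $u_\alpha>H_\alpha$, and its derivative equals that of $H_\alpha$ almost everywhere on the set where the two agree.

We turn to Corollary 1. Along the dual flow,

$$
\lambda_i=\lambda_i(0)\,e^{(cv)_i-m_it},\qquad v_\alpha=\int_0^t[h_\alpha]_+ds .
$$

If no resource is released, each $h_\alpha$ is non-negative up to some time and non-positive afterwards. Then $v_\alpha$ is the running maximum of $H_\alpha$, so the dual flow solves (6).

Conversely, suppose the two trajectories of $\lambda$ agree. They then have the same $H$, so $v\ge u$ and $c(v-u)=0$. Suppose $h_\alpha(\lambda(s))<0<h_\alpha(\lambda(t))$ with $s<t$. Then $H_\alpha(s')<v_\alpha(t)$ for every $s'\le t$. For $s'\le s$ this is due to the positive values of $h_\alpha$ near $t$, and for $s'>s$ to the negative values near $s$. Hence $u_\alpha(t)<v_\alpha(t)$. Column $\alpha$ of $c$ is nonzero because $h_\alpha$ is not constant. Since $c\ge0$, this contradicts $c(v-u)=0$.

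## Appendix C: Derivation of the oscillating solution

Put $n=\lambda_1+\lambda_2$ and $p=\log(\lambda_1/\lambda_2)$, so that $\lambda_{1,2}=\frac n2(1\pm\tanh\frac p2)$. Since $\lambda^*=(1,1)$,

$$
D=\Big(n-2-2\log\frac n2\Big)+2\log\cosh\frac p2,\qquad D_0=2\log\cosh\frac{p_0}2. \tag{C1}
$$

Use the time $\tau=\theta^3t$, with a prime for $d/d\tau$, and define

$$
\pi_\alpha=R_\alpha/\theta^2,\qquad z_\alpha=-\varepsilon\theta^2\log\pi_\alpha,\qquad q=z_1-z_2,\qquad \ell=\log(\lambda_1\lambda_2).
$$

For the model (8), equations (2) become exactly

$$
p'=2(\pi_1-\pi_2),\qquad q'=2n\tanh\frac p2+\frac\theta2p', \tag{C2}
$$

$$
\theta\ell'=2(\pi_1+\pi_2-2),\qquad \theta(z_1+z_2)'=2(n-2)+\frac{\theta^3}2\ell'. \tag{C3}
$$

All error terms below are uniform in $\varepsilon\in(0,1]$.

Resource $\alpha$ contributes $w_\alpha=\varepsilon\theta^2(\pi_\alpha-1-\log\pi_\alpha)\le D_0$ to $V$. If $\pi_\alpha\le1$, then $|z_\alpha|\le w_\alpha+\theta^2$. If $\pi_\alpha>1$, then $w_\alpha\ge\frac12\varepsilon\theta^2\log^2\pi_\alpha$, so $|z_\alpha|\le\theta\sqrt{2D_0}$. The bound $V\le D_0$ therefore shows that $n,p,\ell,z_1,z_2$ are bounded, and that

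$$
\Big(n-2-2\log\frac n2\Big)+2\log\cosh\frac p2+|q|\le D_0+O(\theta). \tag{C4}
$$

Integrating (C3) gives

$$
\int_0^\tau(\pi_1+\pi_2-2)=O(\theta),\qquad\int_0^\tau(n-2)=O(\theta). \tag{C5}
$$

Take any sequence with $\theta\to0$ and arbitrary $\varepsilon\in(0,1]$. By (C2) and (C5), the increments of $p$ and $q$ between $\tau_1$ and $\tau_2$ are at most $C|\tau_2-\tau_1|+O(\theta)$. Along a subsequence, $(p,q)$ thus converges locally uniformly to a Lipschitz pair $(P,Q)$ with $P(0)=p_0$ and $Q(0)=0$.

By (C5), the bounded functions $n$ converge weakly to 2. Hence

$$
Q'=4\tanh(P/2).
$$

On a compact interval where $Q>0$, the ratio $\pi_1/\pi_2=e^{-q/(\varepsilon\theta^2)}$ tends uniformly to zero. Equations (C2) and (C5) then give $P'=-4$. Likewise, $P'=4$ where $Q<0$.

The Lipschitz function $|Q|+2\log\cosh(P/2)$ therefore has zero derivative wherever $Q\ne0$. Almost everywhere on $\{Q=0\}$ we have $Q'=0$, hence $P=0$, and its derivative vanishes there too. So

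$$
|Q|+2\log\cosh(P/2)=D_0. \tag{C6}
$$

Thus $Q$ vanishes exactly when $|P|=p_0$, and at those times $Q'$ is nonzero with the sign of $P$. This identifies $P$ as the triangle wave.

Comparing (C4) with (C6) shows that $n\to2$ locally uniformly. Every sequence has a subsequence with this same limit, which proves Theorem 2.

## Appendix D: Derivation of the late outbreak

Keep the variables $n$ and $p$, and write $u=\int_0^tR_2$ and $H=\int_0^th_2$. For the model (9),

$$
p=p_0+u-\delta t,\qquad h_2=1+\delta-\lambda_1 .
$$

All constants below are independent of $\delta$ and of $\varepsilon\le1$.

By (C1) and $D\le D_0$, the variable $n$ is bounded and $|p|\le p_0$. Moreover, $n$ must be close to 2 when $|p|$ is close to $p_0$. So there is a constant $\kappa\in(0,p_0)$ such that

$$
p\ge p_0-\kappa\ \Rightarrow\ \lambda_1\ge\tfrac32,\qquad p\le-p_0+\kappa\ \Rightarrow\ \lambda_1\le\tfrac12. \tag{D1}
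$$

By (5), $\varepsilon|\log R_1|$ is bounded and $\int_0^\infty(R_1-1)^2dt\le D_0$. The equation for $R_1$ then gives

$$
\int_0^t(n-2)\,ds=-\varepsilon\log R_1(t)-\int_0^t(R_1-1)\,ds=O(1+\sqrt t). \tag{D2}
$$

*The quiet period.* Let $t_1=(2p_0-\kappa/4)/\delta$, which exceeds $1/\delta$. We claim that $u(t_1)=O(\delta)$.

For $\delta t\le\kappa$ we have $p\ge p_0-\kappa$. So (D1) gives $H(t)\le-t/4$, provided $\delta\le\frac14$.

Now let $\kappa/\delta\le t\le t_1$, and suppose $u(t)\le\xi$ for a small constant $\xi$. In $\lambda_1=\frac n2(1+\tanh\frac p2)$, replace $p$ by $p_0-\delta s$, at a cost $O(\xi)$. Then replace $n$ by 2 under the integral, using (D2) and integration by parts. This gives

$$
\delta H(t)=2\log\cosh\frac{p_0-\delta t}2-2\log\cosh\frac{p_0}2+O(\xi+\sqrt\delta).
$$

The main term is at most a negative constant on this range of $t$. For small $\xi$ and $\delta$, we conclude that $H(t)\le-b_1t$ for a constant $b_1>0$, as long as $t\le t_1$ and $u(t)\le\xi$.

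By (B1), $R_2\le\delta e^{-b_1t}$ during this time, so $u\le\delta/b_1<\xi$. Hence $u$ never reaches $\xi$ before $t_1$, and the claim follows.

*The outbreak.* Since $p\ge-p_0$, we have $u\ge\delta t-2p_0\to\infty$. So there is a time $t_2>t_1$ with $u(t_2)-u(t_1)=\kappa/2$. On $[t_1,t_2]$,

$$
p\le-p_0+\tfrac34\kappa+O(\delta)\le-p_0+\kappa,
$$

and therefore $h_2\ge\frac12$ by (D1).

Either $R_2>\frac14$ somewhere on this interval, or $\varepsilon\,dR_2/dt\ge R_2/4$ throughout it. In the second case, integration gives $R_2(t_2)\ge\kappa/(8\varepsilon)\ge\kappa/8$. Theorem 3 follows with $b=\min(\frac14,\frac\kappa8)$.

## Appendix E: Construction of the imitating ecosystem

### Model setup

Choose $L>0$ to bound every $|h_\alpha|$ within distance 1 of the trajectories of the first model, for $\lambda(0)\in\Lambda$ and $t\le T$. Fix a resource $\alpha$, write $h=h_\alpha$ and $R_0=R_\alpha(0)$, and set

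$$
\rho_+=\max(R_0,L),\qquad J=3(1+\rho_+),\qquad B=\rho_+(L+J).
$$

On $[0,\rho_+]$ define

$$
d(\rho)=\varepsilon_0\big(\rho\log(\rho/R_0)-\rho+R_0\big),\qquad d_+=\max d,\qquad\Delta=d_++1 .
$$

The function $d$ is continuous, non-negative, zero only at $R_0$, and satisfies $d''\ge\varepsilon_0/\rho_+$. The maximizer of $\rho G-d(\rho)$ over $[0,\rho_+]$ is

$$
F(G)=\min\big(\rho_+,\,R_0e^{G/\varepsilon_0}\big),
$$

a Lipschitz function of $G$. A slow resource driven by an input with $|h|\le L$ never exceeds $\rho_+$. By (B1), its cumulative abundance $u[h]$ therefore solves

$$
u(t)=\int_0^tF(H-u)\,ds. \tag{E1}
$$

We choose parameters in the following order.

1. Take $\gamma$ large.
2. Take a fine finite grid of distinct levels $\rho_k\in[0,\rho_+]$ with $\rho_0=R_0$. Put $d_k=d(\rho_k)$ and $t_0=\min_{k\ne0}d_k/(14B)$. Note that $t_0\to0$ as the grid is refined.
3. Take $\beta\ge\max(5,\,5\gamma\rho_+,\,5/t_0)$.
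4. Take $r>0$ small, with $r^2\le B$.
5. Take $\omega$ large.

Replace resource $\alpha$ by one rung for each level, with carrying capacity $(\rho_k(K_\alpha+1)+5B)/r$. Add one private resource with carrying capacity $J$. All these resources start at abundance 1. The consumers are given by the following table, and the helpers consume nothing else.

| Consumer | Preference for rung $k$ | Preference for private resource | Maintenance cost | Initial abundance |
|---|---|---|---|---|
| original species $i$ | $c_{i\alpha}\rho_k/r$ | $0$ | $m_i$ | $\lambda_i(0)$ |
| buffer | $\beta/r$ | $0$ | $\beta$ | $B/\beta$ |
| follower | $\gamma\rho_k/r$ | $\gamma$ | $\gamma(J-1)$ | $1/\gamma$ |
| pioneer | $\omega d_k/r$ | $0$ | $\omega\Delta$ | $\Delta$ |

The sign claims in Theorem 4 can be read off from these choices.

We analyze the limit (6) of this model. Write the abundances of the buffer, follower and pioneer as $\zeta/\beta$, $\varphi/\gamma$ and $\psi/\omega$. Write the cumulative abundance of rung $k$ as $r\nu_k$, and put

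$$
\nu=\sum_k\nu_k,\qquad U=\sum_k\rho_k\nu_k .
$$

The ladder contributes $c_{i\alpha}U$ to $\log\lambda_i$, so we must show that $U$ is close to $u[h]$.

As long as $\varphi\le J$, the private resource has no deficit, and (6) reads

$$
r^2\nu_k(t)=\max_{s\le t}\int_0^se_k,\qquad e_k=\rho_k(h+1-\varphi)+5B-\zeta-d_k\psi,
$$

$$
\zeta=Be^{\beta(\nu-t)},\qquad\log\varphi=\gamma\Big(U+t-\int_0^t\varphi\Big),\qquad\psi=\omega\Delta\,e^{\omega(\sum_kd_k\nu_k-\Delta t)}.
$$

Put $G=\int_0^t(h+1-\varphi)$ and $\Psi=\int_0^t\psi$. The rescaled deficits are

$$
Y_k=r^2\nu_k-\rho_kG+d_k\Psi-\int_0^t(5B-\zeta)\ \ge0. \tag{E2}
$$

By (7), $r^2\,d\nu_k/dt$ equals $e_k$ almost everywhere on $\{Y_k=0\}$ and vanishes elsewhere.

### Deriving the response of one ladder

Assume $|h|\le L$ on an initial subinterval of $[0,T]$. We work on the largest initial part of it on which

$$
\varphi\le J,\qquad\text{and}\qquad d_+\psi\le B\ \text{ for }t>t_0. \tag{E3}
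$$

Step 3 shows that neither condition can fail. Under (E3), $\rho_+|h+1-\varphi|\le B$, so $e_k\le6B-\zeta$. If $\zeta>6B$, no $\nu_k$ grows and $\zeta$ decreases. Hence $\zeta\le6B$, and also $r^2\nu_k\le6Bt$.

*Step 1: before $t_0$, only rung 0 is present.* Equation (E2) gives $Y_k-Y_0\ge d_k\Psi-7Bt$. Also $\Psi\ge1-e^{-\omega\Delta t}$. For large $\omega$, concavity shows that this exceeds $t/(2t_0)$ on $(0,t_0]$. So $Y_k>Y_0\ge0$ there for every $k\ne0$. Consequently $\nu_k=0$ for $k\ne0$, and $\psi=\omega\Delta e^{-\omega\Delta t}$, on $[0,t_0]$.

*Step 2: the buffer fixes the total.* Let $Y=\min_kY_k$, so that $Y(0)=0$. By Step 1 and (E3), any rung attaining this minimum at a time $t>0$ has $e_k\ge3B-\zeta$.

Almost everywhere on $\{Y>0\}$,

$$
\frac{d\log\zeta}{dt}=-\beta,\qquad\frac{dY}{dt}\le\zeta-3B .
$$

So $Y+\zeta/\beta$ does not increase on this set. Each of its components begins with $Y=0$, and hence $Y\le6B/\beta$ at all times.

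Almost everywhere on $\{Y=0,\ \zeta\le B\}$, we have $dY/dt=0$ and $d\nu/dt\ge2B/r^2\ge1$, so $d\zeta/dt\ge0$.

Combining the two cases, $\log\zeta-\beta Y/(2B)$ is non-decreasing on any interval where $\zeta\le B$. It is at least $\log B-3$ whenever $\zeta=B$, which includes $t=0$. Therefore $Be^{-3}\le\zeta\le6B$. Since $3+\log6<5$,

$$
|\nu(t)-\nu(s)-(t-s)|\le5/\beta\qquad\text{for all }s,t. \tag{E4}
$$

*Step 3: the pioneer dies and the follower stays bounded.* For $t\ge t_0$, Step 1 and (E4) give

$$
\sum_kd_k\nu_k\le d_+(t-t_0+5/\beta)\le d_+t .
$$

Thus $\psi\le\omega\Delta e^{-\omega t}$ at all times. For $t\ge t_0$ and large $\omega$, it follows that $d_+\psi<B$ and $|\Psi-1|\le\Delta e^{-\omega t_0}$.

The follower obeys $d\log\varphi/dt=\gamma(dU/dt+1-\varphi)$ with $\varphi(0)=1$, so $\varphi\ge1$. Consider an interval $[s,t]$ on which $\varphi\ge\varphi(s)=1+\rho_+$. By (E4),

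$$
\log\frac{\varphi(t)}{\varphi(s)}\le\gamma\big(U(t)-U(s)-\rho_+(t-s)\big)\le\frac{5\gamma\rho_+}\beta\le1 .
$$

Hence $\varphi\le e(1+\rho_+)<J$. Both conditions in (E3) hold strictly, so by continuity they persist as long as $|h|\le L$. In addition,

$$
G=H-U+\frac{\log\varphi}\gamma=H-U+O(1/\gamma). \tag{E5}
$$

*Step 4: the correct rung is selected.* When $\nu_k$ grows, $Y_k=0\le Y_j$ for every $j$. By (E2) and (E4),

$$
\rho_kG-d_k\Psi\ge\rho_jG-d_j\Psi-r^2(T+1).
$$

Here $|G|\le(L+J)T$, and $\Psi$ is close to 1 for $t\ge t_0$. So, after $t_0$, the level $\rho_k$ nearly maximizes $\rho G-d(\rho)$ over $[0,\rho_+]$. Strong concavity gives $|\rho_k-F(G)|\le\sigma$, where $\sigma$ is arbitrarily small for a fine grid, small $r$ and large $\omega$. Since $\nu(t_0)\le2t_0$,

$$
U(t)=\int_0^tF(G)\,d\nu+O(\sigma+t_0).
$$

The function $F(G(t))$ is bounded and Lipschitz, with constants independent of the five parameter choices. Integration by parts and (E4) therefore let us replace $d\nu$ by $ds$ at a cost $O(1/\beta)$. With (E5), this yields

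$$
U(t)=\int_0^tF(H-U)\,ds+O\big(\sigma+t_0+1/\beta+1/\gamma\big).
$$

Compare this with (E1) and apply Gronwall's inequality. For any $\eta'>0$, the parameters can be chosen so that

$$
|U-u[h]|\le\eta' \tag{E6}
$$

for every continuous input, as long as $|h|\le L$ and $t\le T$.

### Coupling the ladders to the species

Build one ladder for each original resource. Let $\lambda$ and $u$ be the solution of the first model. Let $\tilde\lambda$ be the abundances of the original species in the limit (6) of the second model, so that

$$
\tilde\lambda_i=\lambda_i(0)\,e^{\sum_\alpha c_{i\alpha}U_\alpha-m_it}.
$$

Formula (B1) shows that $|u[\tilde h](t)-u[h](t)|\le\int_0^t|\tilde h-h|\,ds$. While $\|\tilde\lambda-\lambda\|\le1$, the inputs $h_\alpha(\tilde\lambda)$ are bounded by $L$, and (E6) gives

$$
\|U(t)-u(t)\|\le\sqrt M\,\eta'+C\int_0^t\|U-u\|\,ds .
$$

The constant $C$ depends only on the first model, $\Lambda$ and $T$. By Gronwall's inequality, a sufficiently small $\eta'$ keeps $\|\tilde\lambda-\lambda\|<\min(1,\eta/2)$ throughout $[0,T]$.

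The three helpers of a ladder have abundances at most $6B/\beta$, $J/\gamma$ and $\Delta e^{-\omega t}$. For large $\gamma$, $\beta$ and $\omega$, the total over all ladders is at most $1+\sum_\alpha\Delta_\alpha$ on $[0,T]$ and at most $\eta/2$ on $[\eta,T]$. The numbers $\Delta_\alpha$ do not depend on $\eta$.

Finally, Theorem 1 transfers these bounds from the limit (6) to all sufficiently small $\varepsilon$, uniformly over $\Lambda$. This proves Theorem 4 with $A=2+\sum_\alpha\Delta_\alpha$.
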